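# A Note on the Gap Left by Sequential Lifting

Claude

*Autonomous unpublished manuscript*

*We bound the worst-case integrality gap that remains when a zero-one program with $m$ nonnegative constraints and $n$ variables is strengthened by all facets that Padberg's sequential lifting produces from minimal covers. For $m\le n/(\log n\log\log n)$ the gap has order $m$, as it does with no cuts at all. It is $o(m)$ once $m$ grows faster than $n/\log n$, and it has order $n/\log^*n$ for $m\ge n^{1+\beta}$ with $\beta>0$ fixed. For $m\le n^{1-\varepsilon}$ with $\varepsilon>0$ fixed, the order $m$ survives down-lifting and arbitrary starting facets in a bounded number of variables.*

WE STUDY the polytope

$$P=\Big\{x\in R^n \,\Big|\, \sum_{j\in N}\boldsymbol a_jx_j\le \boldsymbol a_0,\ \ 0\le x_j\le1\Big\},\qquad N=\{1,\dots,n\},\tag{1}$$

and the convex hull $P_I$ of its zero-one points. The columns $\boldsymbol a_j=(a_{1j},\dots,a_{mj})$ are nonnegative and integral, and $\boldsymbol a_j\le\boldsymbol a_0$ for all $j$. The elements of $N$ are *items*. A set of items is *feasible* if its incidence vector lies in $P$, and a minimal infeasible set is a *minimal cover*. The *rank* of a set is the largest size of a feasible subset. A set $N'$ with more than $t$ items is *$t$-uniform* if all its $t$-subsets are feasible and none of its $(t+1)$-subsets is.

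Padberg[11] constructs facets of $P_I$ by starting from the inequality

$$\sum_{j\in N'}x_j\le t\tag{2}$$

of a $t$-uniform set, with all other variables fixed at zero. These variables are released one at a time, in any order. The variable $x_j$ receives the coefficient $t-z$, where $z$ is the maximum of the current left-hand side over the feasible sets containing $j$. We call the results *lifted facets*. Their coefficients are nonnegative integers. Every $(t+1)$-subset of $N'$ is a minimal cover whose inequality lifts to (2), so the same class is obtained by starting from minimal covers only.

In this note we ask how close the whole class comes to describing $P_I$. The *gap* of a polytope $Q\supseteq P_I$ is the largest value of $\max_{x\in Q}wx/\max_{x\in P_I}wx$ over nonzero $w\ge0$. Take for $Q$ the set of points of $P$ that satisfy every lifted facet, for every starting set and every order. Let $\rho(m,n)$ be the supremum of its gap over all systems (1) with at most $m$ rows and at most $n$ columns. Logarithms written $\log$ are binary, and $\log^*n$ is the number of times $\log$ must be applied to $n$ to reach a value at most 1.

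Two bounds are classical. A vertex of $P$ has at most $\mu=\min(m,n)$ fractional components, and rounding them down gives a feasible set. Hence $P$ itself has gap at most $\mu+1$. In the other direction, a vertex packing problem on $\mu$ vertices can be written with $\mu$ rows. Its lifted facets are clique inequalities, and a random graph gives a gap of order $\mu/\log^2\mu$ (see reference 6). We know of no better published lower bound.

**THEOREM 1.** *There is a constant $c>0$ such that the following hold for all large $n$.*

*(a) If $m\le n/(\log n\log\log n)$, then $cm\le\rho(m,n)\le m+1$.*

*(b) If $y=(m/n)\log n\ge2$, then*

$$\frac{cn}{\log n\log\log n}\le\rho(m,n)\le40\sqrt{\frac{\mu n\log y}{\log n}}\le 40m\sqrt{\frac{\log y}{y}}.$$

*(c) For every $m$ we have $\rho(m,n)\le(1+o(1))\,n/\log^*n$. If $\beta>0$ is fixed and $m\ge n^{1+\beta}$, then*

$$\rho(m,n)\ge\frac{1-o(1)}{1+2/\beta+\sqrt{2/\beta}}\cdot\frac n{\log^*n}.$$

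Thus the lifted facets first improve on the worst-case order of the linear relaxation near $m=n/\log n$, and the theorem locates this point within a factor of order $\log\log n$. Part (c) gives $\rho(m,n)\sim n/\log^*n$ whenever $\log m/\log n\to\infty$. For $m=n^a$ with fixed $a>0$, the gap has order $\min(m,n/\log^*n)$ except at $a=1$, where (b) makes it smaller by a power of $\log n$.

One may try to do better by starting from other facets, or by *down-lifting* (see reference 13). Here a feasible set of items is initially fixed at one, and the starting inequality is a facet of the restricted problem. We impose the usual rule that keeps the lifting problems feasible: an item may be free only if it forms a feasible set with the items still fixed at one. To release $x_j$ from one, let $z$ be the maximum of the current left-hand side $\pi x$ when $x_j=0$. Then put $\pi_j=z-\pi_0$ and replace the right-hand side $\pi_0$ by $z$. Define $\rho^\downarrow(m,n)$ like $\rho(m,n)$, using all facets obtained in this way from uniform sets of restricted problems.

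**THEOREM 2.** *(a) Fix $\varepsilon>0$ and a positive integer $q$. There is $c'>0$ such that, whenever $m\le n^{1-\varepsilon}$, some system with at most $m$ rows and $n$ columns has the following properties. All its minimal covers have two items, and its gap is at least $c'm$ after every valid inequality with integral coefficients and right-hand side at most $q$ has been added.*

*Consequently $\rho^\downarrow(m,n)$ has order $m$ in this range. This remains true if all facets in at most $s$ variables are also admitted as starting inequalities, for any fixed $s$.*

*(b) For large $n$ and every $m$, $\rho^\downarrow(m,n)\le5n\log\log n/\log n$.*

We begin with the lower bounds.

*Proposition 1.* Suppose that every set of $k$ items contains a feasible set of $q+1$ items. Then a valid inequality $\pi x\le\pi_0$ with $\pi$ integral and $\pi_0\le q$ has fewer than $k$ positive coefficients, and it is satisfied by $x=(1/k,\dots,1/k)$.

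*Proof.* A feasible set of $q+1$ items with positive coefficients would violate the inequality. Moreover $\pi_0\ge0$ and $\pi_j\le\pi_0$ for all $j$, since the empty set and all single items are feasible. ∎

We need a system with few rows and bounded rank in which $k$ is only of order $n/m$. We give every item two labels $u(j),v(j)\in[M]=\{1,\dots,M\}$ and use a function $\sigma:[M]^2\to\{0,1\}$. The value $\sigma(u(i),v(j))$ will decide whether $i$ and $j$ meet in a row indexed by $u(i)$ or in a row indexed by $v(j)$. Each family of rows then looks random, while the two families together catch every pair.

A *pattern* is a zero-one array $(\tau_{gh})$ indexed by the pairs $g\ne h$ in $[p]$. A tuple of items $(j_1,\dots,j_p)$ *realizes* it if its $u$-labels are distinct, its $v$-labels are distinct, and $\sigma(u(j_g),v(j_h))=\tau_{gh}$ for all $g\neq h$.

*Proposition 2.* For each $p\ge2$ there are an integer $A\ge3$ and a number $\gamma>0$ with the following property. If $M$ is large and $d$ is an integer with $\ln M\ln\ln M\le d\le M^{1/4}$, then $u,v,\sigma$ can be chosen for $dM$ items so that:

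(i) neither $u$ nor $v$ takes any value more than $2d$ times;

(ii) every set of $Ad$ items has a subset $B$ such that $|B|\ge d/\ln d$, one of $u,v$ is injective on $B$, and every pattern is realized by at least $\gamma|B|^p$ tuples from $B$.

*Proof.* Put

$$\varphi=2^{-p(p-1)},\quad \lambda=\varphi^2/(4p^4),\quad \alpha=\lceil5/\lambda\rceil,\quad A=32\alpha,\quad k=Ad.$$

Choose all labels independently and uniformly. By Chernoff's bound, (i) fails with probability at most $2Me^{-d/3}=o(1)$.

If $u$ takes at most $k/4$ values on a given $k$-set, then at least $3k/4$ of its items repeat an earlier label. This has probability at most $2^k(k/M)^{3k/4}$. There are at most $(eM)^k$ sets of size $k$. The probability that both $u$ and $v$ take at most $k/4$ values on one of them is therefore at most $(4ek^{3/2}M^{-1/2})^k=o(1)$. Fix $u,v$ for which (i) holds and no such set exists.

A *block of type $(s,f)$* is a set of $sf$ items on which one labeling is injective and the other takes $s$ values, each $f$ times. By (i), $f\le2d$. Call the block *admissible* if

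$$sf\ge\alpha d/\ln d\qquad\text{and}\qquad s\ge\alpha\ln(2ed/f).\tag{3}$$

An admissible block has $s\ge\alpha\ge2p$.

We claim that every $k$-set contains an admissible block. Select $k/4$ of its items on which one labeling is injective, and let $f_1\ge f_2\ge\cdots$ be the positive multiplicities of the other labeling on these items. They contain a block of type $(s,f_s)$ for each index $s$. If none of these blocks is admissible, then $f_s<\alpha d/(s\ln d)+2ed\,e^{-s/\alpha}$ for all $s$. For large $M$, summation gives the contradiction

$$k/4<\alpha d\,\frac{1+\ln k}{\ln d}+2e\alpha d<8\alpha d=k/4.$$

Now choose the values of $\sigma$ independently and uniformly. Fix a pattern and an admissible block $B$ of type $(s,f)$. By symmetry, suppose that $v$ is injective on $B$. Among the tuples from $B$ with distinct $u$-labels, let $X$ be the fraction that realize the pattern. Its mean is $\varphi$.

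The variable $X$ depends on the $\nu=s(s-1)f$ bits $\sigma(\omega,v(j))$ with $j\in B$ and $\omega\in u(B)\setminus\{u(j)\}$. Each tuple uses $p(p-1)$ of them, and all are used equally often. Changing one bit thus changes $X$ by at most $\eta=p^2/\nu$. The bounded differences inequality,[9] $\Pr(X\le EX-a)\le\exp(-2a^2/(\nu\eta^2))$, gives

$$\Pr(X\le\varphi/2)\le\exp(-\lambda s^2f).$$

The lower bound on $d$ and (3) imply $\ln M\le2d/\ln d\le2sf/\alpha$. By (i) and (3), the number of blocks of an admissible type $(s,f)$ is at most

$$2\big(M(2ed/f)^f\big)^s\le2\exp(3s^2f/\alpha).$$

Hence the probability that $X\le\varphi/2$ for some pattern and some block of this type is at most $2^{p^2+1}\exp(-2s^2f/\alpha)\le2^{p^2+1}M^{-s}$. The sum over $s\ge2$ and $f\le2d$ is $o(1)$.

Finally, an admissible block has at least $(|B|/2)^p$ tuples with distinct $u$-labels and distinct $v$-labels. So (ii) holds with $\gamma=\varphi2^{-p-1}$. ∎

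Take $u,v,\sigma$ from Proposition 2 and put $n'=dM$. Given a graph $\Gamma$ on $[M]$ and $\Delta\in\{0,1\}$, consider the $2M$ rows

$$n'\!\!\sum_{j:\,u(j)=\omega}\!\!x_j+\sum_{j\in X_\omega}x_j\le n'+\Delta,\qquad n'\!\!\sum_{j:\,v(j)=\omega}\!\!x_j+\sum_{j\in Y_\omega}x_j\le n'+\Delta\qquad(\omega\in[M]),\tag{4}$$

where

$$X_\omega=\{j\mid u(j)\ne\omega,\ \{\omega,u(j)\}\notin\Gamma,\ \sigma(\omega,v(j))=1\},$$

$$Y_\omega=\{j\mid v(j)\ne\omega,\ \{\omega,v(j)\}\notin\Gamma,\ \sigma(u(j),\omega)=0\}.$$

An item *owns* the two rows in which its coefficient is $n'$, and it is *listed* in the rows in which its coefficient is 1. A set violates a row exactly when it contains two owners, or one owner and more than $\Delta$ listed items. By (i), the point $\bar x$ with all components $1/(Ad)$ satisfies (4). Its components sum to $M/A$.

*Proof of Theorem 1(a).* The upper bound was noted above. Every gap is at least 1, so we may assume that $m$ is large. Take $p=3$, $M=\lfloor m/2\rfloor$ and $d=\lceil\ln M\ln\ln M\rceil$, so that $n'\le n$. In (4) let $\Gamma$ have no edges and let $\Delta=1$. Minimal covers have two or three items, so every lifted facet has right-hand side at most 2.

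A feasible set $S$ has distinct $u$-labels and distinct $v$-labels. For each ordered pair $(i,j)$ of distinct items of $S$, either $j\in X_{u(i)}$ or $i\in Y_{v(j)}$. Each of the $2|S|$ rows owned by $S$ lists at most one item of $S$. Hence $|S|(|S|-1)\le2|S|$, and $N$ has rank at most 3.

By (ii), every set of $Ad$ items contains a triple realizing the pattern whose only ones are $\tau_{12},\tau_{23},\tau_{31}$. Each of the six rows owned by this triple lists exactly one of its items, so the triple is feasible. Proposition 1 gives $\bar x\in Q$, and the gap is at least $M/(3A)$. ∎

Since $\rho$ is nondecreasing in $m$, the lower bound in Theorem 1(b) follows after decreasing $c$.

*Proof of Theorem 2(a).* We may assume that $\varepsilon\le1/4$ and that $m$ is large. Take $p=q+1$, $M=\lfloor m/2\rfloor$ and $d=\lfloor M^\varepsilon\rfloor$, so that $n'\le m^{1+\varepsilon}\le n$. Let $\Delta=0$; then all minimal covers of (4) have two items. Choose the edges of $\Gamma$ independently with probability $\delta=d^{-1/p^2}$.

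For $h=\lceil2p^2/\varepsilon\rceil+2$, the probability that $\Gamma$ has an $h$-clique is at most $M^h\delta^{h(h-1)/2}=o(1)$. Suppose that it has none, and let $i,j$ be distinct items of a feasible set. If $\sigma(u(i),v(j))=1$, then $\{u(i),u(j)\}\in\Gamma$. Otherwise $\{v(i),v(j)\}\in\Gamma$. Every two-coloring of the pairs of $4^h$ items has a monochromatic $h$-set, so $N$ has rank less than $4^h$.

Now let $B$ be a set with the properties in (ii), put $b=|B|$, and suppose that $v$ is injective on $B$. A tuple realizing the all-zero pattern is feasible if its $v$-labels form a clique of $\Gamma$. There are at least $\gamma b^p$ such tuples, and each shares two or more items with at most $p^4b^{p-2}$ tuples. We can therefore select at least $\gamma b^2/p^4$ of them, any two sharing at most one item. Their clique events are independent and have probability at least $d^{-1/2}$ each. Hence $B$ lacks a feasible $p$-set with probability at most

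$$\exp\big(-\gamma b^2/(p^4\sqrt d)\big).$$

If $u$ is injective on $B$, the same bound follows from the all-one pattern and the $u$-labels.

There are at most $M^{2b}$ sets of size $b$, and $b/\sqrt d\ge\sqrt d/\ln d$ grows faster than $\ln M$. A union bound therefore gives a graph $\Gamma$ without $h$-cliques for which every set of $Ad$ items contains a feasible $(q+1)$-set. By Proposition 1, the gap in question is at least $M/(4^hA)$.

It remains to derive the consequences. When all minimal covers have two items, our rule ensures that no free item lies in a minimal cover with an item fixed at one. Releasing such a fixed item does not change the feasible sets of free items. It thus receives coefficient zero, and the right-hand side never changes during lifting. Uniform sets have $t=1$ here. There are only finitely many zero-one polytopes in at most $s$ variables, so their facets can be written with integral coefficients and right-hand side at most some $q=q(s)$. Lifting preserves integrality, and the first assertion applies. ∎

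For the lower bound in Theorem 1(c) we use a result of Duffus, Lefmann, and Rödl,[4] in the form given by Pudlák, Rödl, and Wesley.[12] For large $t$, if $L$ is at most a tower of $t-4$ twos, then the $t$-subsets of $[L]$ can be colored red and blue so that every $(t+2)$-set contains subsets of both colors.

Taking $L=n$ and writing one row for each red set would require superpolynomially many rows. We apply the coloring instead to a small set of random labels on pairs, a device used for triples in Theorem 3.1 of reference 3.

*Proof of the lower bound in Theorem 1(c).* Put

$$\theta=2/\beta+\sqrt{2/\beta},\quad t=\log^*n+4,\quad T=\lceil\theta t\rceil,\quad k=t+2+T,\quad L=\lfloor n^{\beta/t}\rfloor.$$

For large $n$ we have $t+2\le L\le n$, so a coloring as above exists. Give each pair $i<j$ of items an independent uniform label $h(i,j)\in[L]$. For each item $i$, and each $E\subseteq[L]$ that is a red $t$-set or an arbitrary $(t-1)$-set, write the row

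$$n^2x_i+\sum_{j>i:\ h(i,j)\in E}x_j\le n^2+t-1.\tag{5}$$

There are at most $nL^t\le n^{1+\beta}$ rows.

All minimal covers have $t+1$ items. A $(t+1)$-set with least item $i$ is feasible exactly when its $t$ labels $h(i,j)$ are distinct and form a blue set. In a set of $t+3$ items, the $t+2$ labels seen from the least item contain a repetition or a red $t$-set. Hence $N$ has rank at most $t+2$.

Suppose that a $k$-set $S$ contains no feasible $(t+1)$-set. Then each $i\in S$ sees at most $t+1$ distinct labels on its successors in $S$, because $t+2$ labels would contain a blue set. For the item with exactly $t+1+g$ successors, $1\le g\le T$, this has probability at most

$$L^{t+1}\big((t+1)/L\big)^{t+1+g}\le(t+1)^kL^{-g}.$$

These events are independent. The expected number of such sets $S$ is thus at most $n^k(t+1)^{kT}L^{-T^2/2}$. The logarithm of this bound to base $n$ is

$$t\big(1+\theta-\beta\theta^2/2+o(1)\big)=-t\big(\sqrt{2/\beta}-o(1)\big)<0.$$

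So we can fix the labels such that every $k$-set contains a feasible $(t+1)$-set.

Every lifted facet has right-hand side $t$. Its coefficients are 0 or 1, since any item is feasible together with $t-1$ items of the starting set. By Proposition 1, fewer than $k$ of them are positive. The point with all components $t/k$ therefore satisfies every lifted facet. For large $n$ it also satisfies (5), because $t/k\le1/(1+\theta)$. The gap is at least

$$\frac{nt}{k(t+2)}=\frac{1-o(1)}{1+\theta}\cdot\frac n{\log^*n}.\qquad∎$$

We turn to the upper bounds. Scale $w\ge0$ so that $\max_{P_I}wx=1$; then $w_j\le1$ for all $j$. For $x\in P$ and an integer $K\ge2$, define

$$U_r=\{j\mid 1/(r+1)<w_j\le1/r,\ \ x_j>r/K\},\qquad1\le r<K.$$

An item outside these sets has $w_jx_j\le1/K$, so

$$wx\le n/K+\sum_{r<K}|U_r|.\tag{6}$$

*Proposition 3.* The set $U_r$ has rank at most $r$. If $x\in Q$, then $U_r$ contains no uniform set of $K$ items.

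*Proof.* Any $r+1$ items of $U_r$ have total weight greater than 1 and are therefore infeasible. A $t$-uniform subset of $U_r$ thus has $t\le r$. If it has $K$ items, the sum of its $x_j$ exceeds $r$. Then $x$ violates (2) and every facet lifted from it. ∎

*Proof of the upper bound in Theorem 1(c).* Let $x\in Q$. List each $K$-subset of $U_r$ in increasing order, and color it by the length of its longest feasible initial segment. Suppose that all $K$-subsets of some $2K$ items have the same color $t$. Then $t\le r<K$, and the first $K$ of these items form a $t$-uniform set, because each subset of them is an initial segment of a $K$-subset of the $2K$ items. This contradicts Proposition 3.

Hence $|U_r|<R_K$, where $R_t$ is the least size that forces a monochromatic $2K$-set in every $K$-coloring of the $t$-subsets. We have $R_1\le2K^2$ and $R_t\ge2K$. The recursion of Erdős and Rado[5] gives $R_t\le K^{(R_{t-1})^t}$ for $2\le t\le K$. The numbers $Z_t=(R_t)^{K+2}$ therefore satisfy $Z_t\le2^{Z_{t-1}}$, and so $\log^*R_K\le K+O(\log^*K)$.

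We can thus choose $K=(1-o(1))\log^*n$ with $R_K\le\sqrt n$. Now (6) gives $wx\le n/K+K\sqrt n$. ∎

*Proof of the upper bound in Theorem 1(b).* Let $x\in Q$, and take integers $2\le R\le K$ and $D\ge1$. Call row $\ell$ *heavy* for item $j$ if $a_{\ell j}>a_{\ell0}/R$. For $r<R$, let $U_r'$ consist of the items of $U_r$ that have at most $D$ heavy rows. We claim that

$$|U_r'|<(4RD)^{RK}.\tag{7}$$

For distinct $i,j\in U_r'$, let $\kappa(i,j)$ be the least $t\in\{1,\dots,r\}$ such that $a_{\ell i}+ta_{\ell j}>a_{\ell0}$ for some row $\ell$ heavy for $i$. Call the first such row the *witness*. If there is no such $t$, put $\kappa(i,j)=r+1$.

A set $S\subseteq U_r'$ of at most $r+1$ items is feasible if $\kappa(i,j)\ge|S|$ for all distinct $i,j\in S$. Indeed, suppose that $S$ violates row $\ell$, and let $i,j\in S$ have the largest and second largest entries in that row. Then $\ell$ is heavy for $i$, and $\kappa(i,j)\le|S|-1$.

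Suppose that (7) fails, and start with $W=U_r'$. While $|W|\ge2$, some $i\in W$ has $\kappa(i,j)\le\kappa(j,i)$ for at least $(|W|-1)/2\ge|W|/4$ items $j\in W$. The value $\kappa(i,j)$ and the witness divide these items into at most $rD+1\le RD$ classes. Select $i$, replace $W$ by a largest class, and record the common value of $\kappa(i,j)$ on that class.

This can be done $RK$ times, so a set $N'$ of $K$ selected items shares one recorded value $t\le r+1\le K$. All values of $\kappa$ within $N'$ are at least $t$. Hence all $t$-subsets of $N'$ are feasible, which forces $t\le r$. In a $(t+1)$-subset of $N'$, let $i$ be the item selected first and $\ell$ the witness of its class. The other $t$ items satisfy $a_{\ell j}>(a_{\ell0}-a_{\ell i})/t$, so the subset violates row $\ell$. Thus $N'$ is $t$-uniform, contrary to Proposition 3. This proves (7).

The items with $w_j\le1/R$ contribute at most $1+\mu/R$ to $wx$, by the rounding argument for vertices of $P$. For each row, the $x_j$ of the items for which it is heavy sum to at most $R$. The items with more than $D$ heavy rows therefore contribute at most $mR/D$. Every other item lies in some $U_r'$ with $r<R$ or has $w_jx_j\le1/K$. Consequently

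$$wx\le1+\frac\mu R+\frac{mR}D+\frac nK+R(4RD)^{RK}.\tag{8}$$

Put $R_0=\frac15\sqrt{\mu\log n/(n\log y)}$. We must show that $wx\le8\mu/R_0$. If $R_0<2$, this follows from $wx\le\mu+1$. Otherwise take

$$R=\lfloor R_0\rfloor,\qquad K=\lceil Rn/\mu\rceil,\qquad D=\lceil R^2m/\mu\rceil.$$

The three middle terms of (8) are then at most $\mu/R$ each. Since $R^2\le y$ and $m/\mu\le y$, we have $4RD\le8y^{5/2}\le y^6$. Also $RK\le2R^2n/\mu\le2\log n/(25\log y)$. Hence $(4RD)^{RK}\le\sqrt n$.

Finally, $R\le\sqrt{\log n}$ and $\mu\ge n/\log n$, so $1+R\sqrt n\le\mu/R$ for large $n$. Thus $wx\le4\mu/R\le8\mu/R_0$. ∎

*Proof of Theorem 2(b).* Let $x\in P$ satisfy all facets in the definition of $\rho^\downarrow$, and suppose that $|U_r|\ge K^{2K}$. For a feasible set $F\subseteq U_r$, put

$$W(F)=\{j\in U_r\setminus F\mid F\cup\{j\}\text{ is feasible}\}.$$

Choose $F$ of largest size subject to $|W(F)|\ge K^{2(K-|F|)}$. The empty set qualifies, and $|F|\le r-1$. By maximality, $|W(F\cup\{i\})|<K^{2(K-|F|-1)}$ for each $i\in W(F)$.

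Repeatedly select an item $i$ from $W(F)$ and discard $W(F\cup\{i\})$. This yields a set $N'$ of $K^2$ items that is 1-uniform when $F$ is fixed at one. Start from $\sum_{j\in N'}x_j\le1$ and release the items of $F$ first.

At each of these steps, the coefficients already assigned to $F$ are nonnegative and sum to $\pi_0-1$, while $N'$ contributes at most $r$. So $\pi_0$ increases by at most $r-1$, and it ends at no more than $r^2$. The remaining variables receive nonnegative coefficients. The resulting facet is violated, because $\sum_{j\in N'}x_j>rK>r^2$.

Hence $|U_r|<K^{2K}$ for all $r$. With $K=\lfloor\log n/(4\log\log n)\rfloor$, inequality (6) gives $wx\le n/K+K\sqrt n$, which proves the assertion. ∎

*Example.* The mechanism of Proposition 1 is already visible in the seven rows

$$2x_i+x_{i+1}+x_{i+2}+x_{i+4}\le3,\qquad i\text{ modulo }7.\tag{9}$$

Draw arcs from $i$ to $i+1$, $i+2$ and $i+4$. In the resulting tournament, the minimal covers of (9) are the 21 transitive triples, and the cyclic triples are feasible. Any four items contain a triple of each kind. Hence the rank is 3 and all lifting coefficients are zero, whatever the order.

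Summing (9) shows that $\sum x_j\le21/5$ on $P$. The point with all components $3/5$ attains this value and satisfies all 21 lifted facets. They close none of the distance between $21/5$ and 3.

The same argument applies to the rows $nx_i+\sum_{i\to j}x_j\le n+1$ of a tournament on $n$ items. A random tournament has, with positive probability, no transitive set of $k=\lceil2\log n\rceil+2$ items. Proposition 1 then gives $\rho(n,n)\ge n/(3k)$. This coloring of triples is due to Erdős and Hajnal (see reference 3).

## NOTES

1. Sequential lifting for independence systems was found independently by Nemhauser and Trotter.[10] For lifted covers of a single row see reference 1. Kaparis and Letchford[8] study computationally the lifting of covers with respect to the whole constraint matrix. Inequality (7) is related in spirit to the theorem of Jin and Tomon[7] that hypergraphs defined by boundedly many linear inequalities have small Ramsey numbers. Here the number of inequalities grows with $n$.

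2. The lower bounds do not depend on weak formulations of the individual rows. As observed in reference 2, if $x\in P$, then $x/2$ lies in the integer hull of every single knapsack constraint obtained as a nonnegative combination of the rows. All our lower bounds therefore hold, within a factor 2, after every facet of every such knapsack polytope has also been added. They do not cover simultaneous lifting with respect to the whole system.

3. We have not determined the order of $\rho(m,n)$ between the ranges of Theorem 1(a) and (c). For square systems, our bounds place it between constant multiples of $n/\log n$ and $n\sqrt{\log\log n/\log n}$.
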